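# Lifting Ricci Flow to Node Features: Long-Time Existence at Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribute discrete Ricci flow asks unit node features to move so that their edge similarities follow a Ricci flow. It underlies Graph Neural Ricci Flow (GNRF), but it is an implicit system whose solvability has been assumed rather than proved. We prove a long-time existence theorem for every graph and every locally Lipschitz curvature. Suppose the graph has maximum degree $\Delta$, and the edge flow keeps a relative margin $\rho$ inside the set of realizable similarities. Then the least-norm feature flow exists from almost every initialization once the feature width exceeds $(\Delta+1)(1+1/\rho)$. This width is independent of graph size and time horizon, and it is optimal up to an absolute constant. The proof rests on a general theorem describing where pseudo-inverse flows can stop. We also characterize when a local GNRF with noise reaches a prescribed curvature in data-independent time.

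## 1 Introduction

Continuous-depth graph neural networks evolve node features by a differential equation, most often a heat equation (Chamberlain et al., 2021). Chen et al. (2025) proposed Ricci flow instead. They define edge weights by the cosines of adjacent features and require these weights to follow the discrete Ricci flow. They call this system Attribute Discrete Ricci Flow (Attri-DRF), and derive GNRF by seeking the smallest feature velocity that satisfies it.

Their analysis assumes that a solution exists, and existence can fail in two ways. First, the edge flow may reach similarities that no unit vectors have. This can be seen from the edge flow alone. Second, the features form a linkage with one bar per edge, and the linkage may jam while its bar lengths are still realizable. Ruling out jamming requires control of an entire trajectory in a nonconvex space. Even for a single set of similarities, the classical bounds on the width needed grow with graph size or treewidth (Barvinok, 1995; Laurent & Varvitsiotis, 2014).

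We show that jamming is almost surely confined to a boundary layer of relative thickness $O(\Delta/m)$, where $m$ is the width. Our results are the following.

1. **Singularities.** Almost every least-norm trajectory either exists forever or converges to a configuration that is locked to second order (Theorem 2). This holds for every polynomial map on a compact semialgebraic manifold.
2. **Existence at optimal width.** Width $\Theta(\Delta/\rho)$ is sufficient, and in the worst case necessary, to carry edge flows of margin $\rho$ exactly (Theorem 3). This is the main result.
3. **Decay time.** For a standard local curvature, wide GNRF with noise approaches a target in data-independent time exactly when the target can be approximated by features whose Gram matrices have bounded norm (Theorem 5).

## 2 Preliminaries

**Notations.** Let $G=(V,E)$ be a finite simple graph with $n$ nodes, none isolated. It has maximum degree $\Delta$ and chromatic number $\chi\le\Delta+1$. Features of width $m\ge2$ are points $H=(h_i)$ of $\mathcal M=(S^{m-1})^n$, and "almost every" refers to the uniform measure. The *pattern* of $H$ is $c=\Phi(H)\in\mathbb R^E$, where $c_{ij}=\langle h_i,h_j\rangle$. Following Chen et al. (2025), the weights are $w_e=c_e+1+\epsilon$ for a fixed $\epsilon>0$.

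**Curvature and the edge flow.** A *curvature* is any locally Lipschitz map $\kappa:(0,\infty)^E\to\mathbb R^E$. This covers the Forman, Ollivier and resistance curvatures, their normalized and prescribed versions, and ReLU networks applied to the weights. The *edge flow* is

$$\dot c=F(c),\qquad F_e(c)=-\kappa_e(w)\,w_e. \tag{1}$$

**Attri-DRF and its least-norm form.** Let $J$ be the differential of $\Phi$, so that $(J\xi)_{ij}=\langle\xi_i,h_j\rangle+\langle h_i,\xi_j\rangle$ for tangent vectors $\xi_i\perp h_i$. Attri-DRF is the system $J\dot H=F(\Phi(H))$. Call $H$ *regular* if $J$ is onto, and *critical* otherwise. At regular points, the solution of least norm is

$$\dot h_i=\sum_{j\sim i}\lambda_{ij}\,(h_j-c_{ij}h_i),\qquad \lambda=(JJ^*)^{-1}F(c). \tag{2}$$

Equation (2) has the form of GNRF. The coefficients of Chen et al., with their default scaling, result from replacing $JJ^*$ by its diagonal $2(1-c_e^2)$. Dropping the other entries makes the update local, but in general it then no longer solves Attri-DRF.

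**Realizable patterns and margin.** Let $\mathcal R$ be the set of patterns of unit vectors in any dimension. It is compact and convex, and it contains $[-1/\Delta,1/\Delta]^E$ by diagonal dominance. For $\omega\ne0$, let $M_+(\omega)$ and $M_-(\omega)$ be the maximum and minimum of $\langle\omega,\cdot\rangle$ on $\mathcal R$. Define

$$\operatorname{mar}(c)=\min_{\omega\ne0}\frac{M_+(\omega)-\langle\omega,c\rangle}{M_+(\omega)-M_-(\omega)}.$$

The margin is concave and continuous, and it is nonnegative exactly on $\mathcal R$. So nonnegative margin is necessary for Attri-DRF at any width.

Tensoring features with the vertices of a regular simplex, assigned by a proper coloring, shows that $-\mathcal R/(\chi-1)\subseteq\mathcal R$. Hence $\operatorname{mar}(0)\ge1/\chi$, and concavity gives

$$\operatorname{mar}((1-\gamma)c)\ge\gamma/\chi\qquad(c\in\mathcal R,\ 0\le\gamma\le1). \tag{3}$$

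**Stresses and locking.** A *stress* at $H$ is a vector $\omega\neq0$ with $J^*\omega=0$. The Hessian of $\langle\omega,\Phi\rangle$ on $\mathcal M$ is

$$q_\omega(\xi)=\sum_{ij\in E}\omega_{ij}\left[2\langle\xi_i,\xi_j\rangle-(|\xi_i|^2+|\xi_j|^2)c_{ij}\right]. \tag{4}$$

We say that a stress $\omega$ *locks* $H$ if $q_\omega\le0$ on $\ker J$.

## 3 Solving Attri-DRF

A wide feature space leaves every node many directions orthogonal to its neighbors. Moving in these directions unlocks every configuration that is not close to the boundary of $\mathcal R$.

> **Lemma 1.** *If $m>\Delta+1$ and $\omega$ locks $H$, then*
> $$\frac{M_+(\omega)-\langle\omega,\Phi(H)\rangle}{M_+(\omega)-M_-(\omega)}\le\frac{\Delta+1}{m-\Delta-1}.$$

### 3.1 Singularities

Lemma 1 does not exclude critical points of large margin. Equation (2) is undefined at them, and its velocity can be unbounded nearby. Nor is it enough that they form a null set, since an unbounded vector field can drive an open set into a null set in finite time. The next theorem shows that only locked points matter.

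> **Theorem 2.** *Fix any graph, width and curvature. For almost every regular $H(0)$, one of the following holds.*
>
> 1. *The solution of (2) exists for all $t\ge0$.*
> 2. *The solution has finite length and converges in finite time to a configuration where $J$ has corank one. That configuration is locked by a stress $\omega$ with $\langle\omega,F\rangle>0$.*

Theorem B.5 is the general version. With $F(y)=y^*-y$ it also applies to the Gauss–Newton flow for underdetermined polynomial systems on compact semialgebraic manifolds.

### 3.2 Long-Time Existence at Optimal Width

> **Theorem 3 (Main theorem).**
>
> *(a) Fix any graph and curvature. Let $\rho>0$ and $m>(\Delta+1)(1+1/\rho)$. For almost every $H(0)$, the following holds for all $0<T\le\infty$. If the edge flow from $\Phi(H(0))$ has margin at least $\rho$ on $[0,T)$, then (2) has a unique solution on $[0,T)$. This solution stays regular, and its pattern equals the edge flow.*
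>
> *(b) There is an absolute constant $a>0$ with the following property. For all $\Delta\ge3$ and $0<\rho<1/2$, there are a bipartite graph of maximum degree at most $\Delta$ and a smooth curvature such that, whenever $2\le m<a\Delta/\rho$:*
>
> - *the edge flow keeps margin at least $\rho$ forever, for a nonempty open set of initial features;*
> - *Attri-DRF has no solution on $[0,\infty)$, least-norm or otherwise.*

By part (a), any convergence theorem for the edge flow transfers to the similarities of the features, at the same rate, as long as the margin is kept. We record two further consequences.

> **Corollary 4.** *Let $m>(\Delta+1)(1+1/\rho)$ and $\operatorname{mar}(c^*)\ge\rho>0$.*
>
> *(a) The pattern $c^*$ is realized exactly in width $m$.*
>
> *(b) Take $\kappa_e=1-w_e^*/w_e$, where $w^*$ are the weights of $c^*$. For almost every $H(0)$ whose pattern has margin at least $\rho$, the solution of (2) is global, and $|c_e(t)-c_e^*|\le2e^{-t}$ on every edge.*

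In particular, by (3), take any unit vectors $y_i$ and any $\gamma\in(0,1]$. There are unit vectors $h_i$ in dimension $O(\chi\Delta/\gamma)$ with $\langle h_i,h_j\rangle=(1-\gamma)\langle y_i,y_j\rangle$ on every edge, however large the graph is.

## 4 The Local Model: When Is the Decay Time Data-Independent?

Equation (2) requires a global linear solve. We now consider a GNRF whose coefficients are computed locally. Put

$$W_i=\sum_{j\sim i}w_{ij},\qquad \ell_{ij}=\frac{w_{ij}}{W_i}+\frac{w_{ij}}{W_j},\qquad \kappa_{ij}=2\ell_{ij}-2.$$

On graphs of girth at least six this is the Lin–Lu–Yau curvature (see Lin & Liu, 2026). We use the formula on all graphs. Since $\sum_e\kappa_e=2(n-|E|)$, zero curvature is usually impossible, so we prescribe a target $\kappa^*\in[-2,2]^E$. Consider

$$dh_i=-\sum_{j\sim i}\frac{\kappa_{ij}-\kappa^*_{ij}}{2w_{ij}}\,(h_j-c_{ij}h_i)\,dt+\sqrt{\frac{2\sigma}{m-1}}\;dB_i, \tag{5}$$

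where the last term denotes independent Brownian noise on each sphere.

Let $\operatorname{err}(c)=|E|^{-1}\sum_e|\kappa_e-\kappa_e^*|$. The Gram matrix $Y$ of $n$ unit vectors has operator norm $1$ if they are orthonormal, and $n$ if they have collapsed onto a line. For $B\geq1$, let $\operatorname{opt}(B)$ be the smallest error among unit features, of any width, with $\|Y\|\le B$.

> **Theorem 5.** *There is $C=C(\Delta,\epsilon)$ such that the following hold.*
>
> *(a) Let $T\ge1$ and $\sigma=T^{-1/2}$. Suppose $H(0)$ has a smooth positive density of entropy at most $nm\sqrt T$ relative to the uniform law. Then for all $B\ge1$,*
> $$\frac1T\int_0^T\mathbb E\operatorname{err}(c(t))\,dt\le C\left(\operatorname{opt}(B)+\frac B{\sqrt T}+\frac1m\right)^{1/2}.$$
>
> *(b) If $H(0)$ is uniform and $0<\sigma\le1$, then*
> $$\mathbb E\operatorname{err}(c(t))\ge\operatorname{opt}(2e^{Ct})-Ce^{Ct}/\sqrt m.$$
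>
> *(c) There are arbitrarily large 4-regular graphs with exactly attainable targets for which, in the setting of (b) and at every width, $\mathbb E\operatorname{err}(c(t))\ge1/C$ for all $t\le C^{-1}\log(n/4)$.*

Consider a bounded-degree family of graphs and targets, with uniform initialization. By (a) and (b), all sufficiently wide models reach every accuracy in a time independent of the instance if and only if $\operatorname{opt}(B)\to0$ uniformly over the family. Chen et al. present the absence of collapse and a data-independent time as two benefits of Ricci flow. For (5), in this sense, they are the same condition, and by (c) it can fail.

## 5 Conclusion

Node features can follow a Ricci flow exactly, for any curvature and any length of time, at a width governed only by degree and margin. The least-norm rule almost surely avoids all singularities in this regime, and the width cannot be lowered by more than a constant factor.

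The results have limits. We do not bound the conditioning of $JJ^*$ along a trajectory. The lower bound in Theorem 3 uses a designed curvature, so particular curvatures may need less width. Theorem 5 concerns average error, and leaves a gap between times of order $\log B$ and $B^2$.

## References

- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Barvinok, A. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry.* Springer, 1998.
- Chamberlain, B., et al. GRAND: Graph neural diffusion. *ICML*, 2021.
- Chen, J., Deng, B., Wang, Z., Chen, C., and Zheng, Z. Graph Neural Ricci Flow: Evolving feature from a curvature perspective. *ICLR*, 2025.
- Chen, W., and Hua, B. On the prescribed Ricci–Foster curvature flow on graphs. arXiv:2612.01850, 2026.
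- Chitour, Y. A continuation method for motion-planning problems. *ESAIM: COCV*, 2006.
- Chow, S.-N., Mallet-Paret, J., and Yorke, J. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.*, 1978.
- Connelly, R., and Whiteley, W. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.*, 1996.
- Holley, R., and Stroock, D. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Comm. Math. Phys.*, 1977.
- Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bull. AMS*, 2006.
- Jain, V. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.
- Jain, V., and Tu, D. On graphically local versions of metric embeddings. arXiv:2608.15779, 2026.
- Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
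- Laurent, M., and Varvitsiotis, A. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.*, 2014.
- Lee, J., Simchowitz, M., Jordan, M., and Recht, B. Gradient descent only converges to minimizers. *COLT*, 2016.
- Lin, Y., and Liu, S. The Ricci flow with prescribed curvature on graphs. arXiv:2603.10479, 2026.
- Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- Mermin, N. D. Absence of ordering in certain classical systems. *J. Math. Phys.*, 1967.
- Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.
- Papadimitriou, C., and Yannakakis, M. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- Schechtman, G., and Shraibman, A. Lower bounds for local versions of dimension reductions. *Discrete Comput. Geom.*, 2009.
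- van den Dries, L., and Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

# A Related Work

## A.1 Ricci Flow on Graphs

Lin & Liu (2026) and Chen & Hua (2026) prove exponential convergence of prescribed-curvature flows to attainable targets. Their edge weights are free variables. Theorem 3 addresses the additional requirement, introduced by Chen et al. (2025), that the weights come from moving node features.

## A.2 Low-Dimensional Realization

Every pattern in $\mathcal R$ is realizable in dimension $O(\sqrt{n+|E|})$ (Barvinok, 1995), and in dimension treewidth plus one (Laurent & Varvitsiotis, 2014). Approximate realization is the subject of the Johnson–Lindenstrauss lemma; see Jain (2026) for its sharp form. Schechtman & Shraibman (2009) and Jain & Tu (2026) study relative distortion of a sparse set of distances, where sparsity need not help. These works assume no margin and concern one configuration at a time.

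Locking is a semidefinite version of prestress stability (Connelly & Whiteley, 1996). Lemma 1 combines the normal perturbations of Nash (1954) with the Gaussian test directions of Mei et al. (2017). The lower bound uses expander replacement (Papadimitriou & Yannakakis, 1991).

## A.3 Path Lifting and Diffusions

Pseudo-inverse path lifting is used in motion planning, where global existence is obtained from estimates that keep trajectories away from singularities (Chitour, 2006). Theorem 2 needs no such estimate. Its three steps adapt the length argument of Kurdyka (1998), the genericity argument of probability-one homotopy methods (Chow et al., 1978), and the avoidance of strict saddles (Lee et al., 2016).

Theorem 5 uses the free-energy method (Holley & Stroock, 1977) and an integration by parts in the style of Mermin (1967).

# B Proof

We use three standard facts and a Lipschitz form of the center-stable manifold theorem.

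**Lemma B.1** (Bochnak et al., 1998; van den Dries & Miller, 1996).

1. *A semialgebraic surjection has a semialgebraic section.*
2. *The domain of a semialgebraic map splits into finitely many smooth semialgebraic submanifolds, on each of which the map is smooth and has constant rank.*
3. *A semialgebraic set meets every line in a number of points and intervals that is bounded independently of the line.*

**Lemma B.2** (Hoory et al., 2006). *There are arbitrarily large cubic graphs with the following property. For every map $P$ from the nodes to a Hilbert space, the average of $\|P_u-P_v\|^2$ over all pairs is at most an absolute constant times its average over edges.*

**Lemma B.3** (Bakry et al., 2014). *On a compact manifold, let $P_t$ have generator $\tau\operatorname{div}\nabla-\nabla U\cdot\nabla$. Suppose $\tau\operatorname{Ric}+\operatorname{Hess}U\ge-K$ with $K\ge0$. If $f$ is 1-Lipschitz, then $P_tf$ is $e^{Kt}$-Lipschitz and $P_tf^2-(P_tf)^2\le2\tau te^{2Kt}$.*

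**Lemma B.4.** *Let $Z(x)=Ax+R(x)$ be a vector field near $0\in\mathbb R^d$. Suppose $A$ has an eigenvalue with positive real part, and the Lipschitz constant of $R$ on the ball of radius $r$ tends to zero with $r$. Then for every sufficiently small neighborhood $O$ of $0$, the points whose forward orbit stays in $O$ form a null set.*

*Proof.* Split $\mathbb R^d=E_+\oplus E_-$ according to eigenvalues with positive and nonpositive real part. Choose $\mu>0$ and an inner product making the splitting orthogonal, with $\langle Av,v\rangle\ge4\mu|v|^2$ on $E_+$ and $\langle Av,v\rangle\le\mu|v|^2$ on $E_-$. Take $O$ bounded and so small that $R$ is $\mu$-Lipschitz on it.

The difference $(d_+,d_-)$ of two orbits in $O$ satisfies

$$\frac12\frac d{ds}\left(|d_+|^2-|d_-|^2\right)\ge3\mu|d_+|^2-2\mu|d_-|^2\ge2\mu\left(|d_+|^2-|d_-|^2\right).$$

If both stay in $O$ forever, this forces $|d_+|\le|d_-|$ initially. So the set in question lies in a Lipschitz graph over the proper subspace $E_-$. ∎

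## B.1 Proof of Lemma 1

Put $k=\Delta+1$ and $c=\Phi(H)$. Let $\Pi_i$ be an orthogonal projection of rank $k$ whose range contains $h_i$ and the features of its neighbors. Choose unit vectors $y_i\in\mathbb R^n$ whose pattern attains $M_+=M_+(\omega)$. For a standard Gaussian $m\times n$ matrix $\Gamma$, set

$$\xi_i=(I-\Pi_i)\Gamma y_i.$$

Every sample $\xi$ is tangent to $\mathcal M$ and lies in $\ker J$. Moreover,

$$\mathbb E|\xi_i|^2=m-k,\qquad \mathbb E\langle\xi_i,\xi_j\rangle=\langle y_i,y_j\rangle\big(m-2k+\operatorname{tr}\Pi_i\Pi_j\big).$$

The pattern $z_{ij}=\langle y_i,y_j\rangle\operatorname{tr}(\Pi_i\Pi_j)/k$ belongs to $\mathcal R$, because it comes from the unit vectors $y_i\otimes\Pi_i/\sqrt k$. By (4),

$$
\begin{aligned}
0\ge\tfrac12\mathbb E\,q_\omega(\xi)&=(m-2k)M_++k\langle\omega,z\rangle-(m-k)\langle\omega,c\rangle\\
&\ge(m-k)\big(M_+-\langle\omega,c\rangle\big)-k(M_+-M_-).
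\end{aligned}
$$

Rearranging proves the lemma. ∎

## B.2 Proof of Theorem 2

Cutting off $F$ outside a neighborhood of $[-1,1]^E$ makes it bounded and globally Lipschitz without changing (2). So it suffices to prove the following. Regular points, stresses, the Hessian $q_\omega$ and locking are defined as in Section 2.

> **Theorem B.5** (General version of Theorem 2). *Let $\mathcal M$ be a compact smooth semialgebraic submanifold of Euclidean space, without boundary. Let $\Phi:\mathcal M\to\mathbb R^p$ be polynomial, and let $F:\mathbb R^p\to\mathbb R^p$ be bounded and Lipschitz. On the regular set put*
> $$X=J^+F(\Phi),\qquad J^+=J^*(JJ^*)^{-1}.$$
> *For almost every regular initial point, either the trajectory of $X$ is global in forward time, or it has finite length and converges to a point of corank one that is locked by a stress $\omega$ with $\langle\omega,F\rangle>0$.*

*Proof.* The field $X$ is locally Lipschitz on the regular set. Let $x(t)$, $0\le t<T$, be a maximal trajectory, and let $\phi_t$ be the flow of $F$. Then $\Phi(x(t))=\phi_t(\Phi(x(0)))$. Since $\Phi$ is a submersion on the regular set, we may discard any null set of values $\Phi(x(0))$.

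**Step 1: finite length.** Let $\mathcal C$ be the critical set. The set $\Sigma=\Phi(\mathcal C)$ is compact, and it is null by Sard's theorem. The set $D=\Phi(\mathcal M)\setminus\Sigma$ is bounded, open and semialgebraic. For $y\in D$ define

$$\Lambda(y)=\max_{\Phi(x)=y}\|J(x)^+\|.$$

By Lemma B.1(1), there is a semialgebraic map $s:D\to\mathcal M$ selecting a maximizer. By Lemma B.1(2), it is smooth on an open semialgebraic subset of full measure. There, $\Phi(s(y))=y$ gives $J\,s'=I$. Hence $J^+=(J^+J)s'$, and since $J^+J$ is an orthogonal projection,

$$\Lambda(y)\le\|s'(y)\|.$$

Fix a component $s_l$ and a coordinate direction $j$. By Lemma B.1(3), the sets $\{\partial_js_l>0\}$ and $\{\partial_js_l<0\}$ meet each line in direction $j$ in a bounded number of intervals. On each interval, the integral of $|\partial_js_l|$ is at most the diameter of $\mathcal M$. Fubini's theorem gives $\int_D\Lambda<\infty$.

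Extend $\Lambda$ by $+\infty$ on $\Sigma$ and by zero outside $\Phi(\mathcal M)$. It remains integrable. The maps $\phi_t$ are uniformly bi-Lipschitz for bounded $t$, so

$$\int_{\mathbb R^p}\int_0^N\Lambda(\phi_ty)\,dt\,dy<\infty\qquad\text{for every integer }N.$$

We also have $|\dot x(t)|\le\|F\|_\infty\Lambda(\Phi(x(t)))$. Thus almost every trajectory has finite length on bounded time intervals. If $T<\infty$, it converges to a point $x_*$, which is critical by maximality.

**Step 2: transversality.** By Lemma B.1(2) and the constant rank theorem, $\mathcal C$ is a countable union of submanifolds $\mathcal C_\alpha$, each mapped submersively onto a submanifold $S_\alpha\subset\mathbb R^p$. For $x\in\mathcal C_\alpha$,

$$T_{\Phi(x)}S_\alpha\subseteq\operatorname{im}J(x)\ne\mathbb R^p.$$

Consider the locally Lipschitz map $\Psi(t,y)=\phi_{-t}(y)$ on $\mathbb R\times S_\alpha$. If $\dim S_\alpha\le p-2$, its image is null.

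Suppose $\dim S_\alpha=p-1$, and let $Q=\{(t,y):F(y)\in T_yS_\alpha\}$. At $(t,y)\in Q$, choose a curve $y(r)$ in $S_\alpha$ through $y$ with velocity $F(y)$. Then $y(r)=\phi_r(y)+o(r)$, so

$$\Psi(t+r,y(r))=\Psi(t,y)+o(r).$$

The Jacobian of $\Psi$ therefore vanishes at every point of $Q$ where $\Psi$ is differentiable. By Rademacher's theorem and the area formula, $\Psi(Q)$ is null.

Now $\Phi(x(0))=\Psi(T,\Phi(x_*))$. After discarding these countably many null sets, every finite-time limit satisfies

$$\operatorname{rank}J(x_*)=p-1,\qquad F(\Phi(x_*))\notin\operatorname{im}J(x_*). \tag{6}$$

**Step 3: instability.** At a point $x_*$ satisfying (6), choose the stress $\omega$ with $\langle\omega,F(\Phi(x_*))\rangle=1$. Call $x_*$ *unstable* if $q_\omega$ takes a positive value on $\ker J(x_*)$. It remains to show that almost no trajectory ends at an unstable point.

Fix an unstable $x_*$, and let $\pi$ be the orthogonal projection onto $\omega^\perp$. Put $f=\langle\omega,\Phi\rangle$ and $u=\pi\Phi$. Near $x_*$, the map $u$ is a submersion to $\omega^\perp$. Let $g$ be the orthogonal projection of $\nabla f$ onto $\ker du$, and set

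$$b=(du)^+\pi F(\Phi),\qquad \beta=\langle\omega,F(\Phi)\rangle-\langle\nabla f,b\rangle.$$

The field $g$ is smooth, and $b$ and $\beta$ are Lipschitz. Since $\nabla f(x_*)=0$, we have $\beta>0$ near $x_*$. A nearby point is critical exactly when $g=0$. At nearby regular points,

$$X=b+\beta g/|g|^2,$$

because the right side is orthogonal to $\ker J$ and is mapped by $J$ to $F(\Phi)$. Consequently, trajectories of $X$ are increasing reparametrizations of trajectories of

$$Z=g+|g|^2b/\beta.$$

This field is Lipschitz near $x_*$ and vanishes at critical points. Its second term has Lipschitz constant $O(r)$ on the ball of radius $r$ about $x_*$.

The field $g$ is tangent to the level manifold $\{u=u(x_*)\}$, where it is the gradient of $f$. So its linearization at $x_*$ preserves $\ker J(x_*)$ and acts there as the symmetric operator of $q_\omega$. It therefore has a positive eigenvalue. By Lemma B.4 in a chart, $x_*$ has an open neighborhood $O$ in which the points whose forward $Z$-orbit stays in $O$ form a null set $N_O$.

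Countably many such neighborhoods cover all unstable points. Suppose $x(t)$ converges at time $T$ to a critical point in one of them, $O$. Choose a rational $t_0\in(0,T)$ with $x([t_0,T))\subset O$. By uniqueness, the corresponding $Z$-orbit takes infinite time to reach a zero of $Z$. Hence $x(t_0)\in N_O$.

The time-$t_0$ map of $X$ is locally bi-Lipschitz on its domain. All such initial points therefore lie in a countable union of null sets. ∎

## B.3 Proof of Theorem 3

**Part (a).** The assumption on $m$ gives $(\Delta+1)/(m-\Delta-1)<\rho$. By Lemma 1, no configuration of margin at least $\rho$ is locked.

Since $\mathcal M$ is connected and analytic, $J$ attains its maximum rank almost everywhere. If a point of maximum rank is critical, its fiber is locally a manifold tangent to $\ker J$. For any stress $\omega$, the function $\langle\omega,\Phi\rangle$ is constant on this fiber. So $q_\omega=0$ on $\ker J$, and the point is locked. Thus almost every configuration of margin at least $\rho$ is regular.

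Take such an initial point outside the null set of Theorem 2. If the maximal solution ended at $T_*<T$, it would converge to a locked configuration with pattern $c(T_*)$. This pattern has margin at least $\rho$, a contradiction. Uniqueness holds because (2) is locally Lipschitz on the regular set.

**Part (b): the graph.** Put $\gamma=2\rho$ and $D=\lfloor\Delta/3\rfloor$. Take a graph from Lemma B.2 with $N-1$ edges, where $N\ge1/\gamma$. Replace each edge by a path of length four. The result is bipartite, and each path has interior nodes of both colors.

Take $N$ copies, and index the paths in copy $x$ by the other copies $y$. For each pair $x\ne y$, join an interior node $t_{xy}$ of path $y$ in copy $x$ to an interior node $t_{yx}$ of path $x$ in copy $y$. Choose these two nodes of opposite colors, and call the new edge a *link*. The resulting graph is bipartite with maximum degree three.

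Finally, replace each node $u$ by $D$ nodes $(u,1),\dots,(u,D)$, and each edge by a complete bipartite graph. This is $G$.

Let $c^*$ equal $1-\gamma$ on the edges $(u,l)(v,l)$ with $u,v$ in the same copy, and zero on all other edges. Assigning orthonormal vectors $e_{x,l}$ to the nodes $(u,l)$ of copy $x$ realizes $c^*/(1-\gamma)$. By (3), $\operatorname{mar}(c^*)\ge\rho$.

**Part (b): the width needed for $c^*$.** Suppose $c^*$ is realized in width $m$. Let $A_u$ be the $D\times m$ feature matrix of block $u$, and let $\Pi_u$ project onto its row space. For an edge $uv$ inside a copy, $A_uA_v^\top=(1-\gamma)I$. In particular, every block has rank $D$.

Write $A_u=B_uO_u$, where $O_u$ has orthonormal rows. Hadamard's inequality gives $|\det B_u|\le1$, so $|\det(O_uO_v^\top)|\ge(1-\gamma)^D$. The arithmetic–geometric mean inequality yields

$$\operatorname{tr}\Pi_u\Pi_v=\|O_uO_v^\top\|_F^2\ge D(1-\gamma)^2,\qquad\text{hence}\qquad\|\Pi_u-\Pi_v\|_F^2\le4\gamma D.$$

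Apply Lemma B.2 to the original nodes of copy $x$. Each $t_{xy}$ is within three steps of both ends of its path, and a random end of a random path is a uniform original node. So for an absolute constant $C_0$,

$$\operatorname*{avg}_{y,y'}\|\Pi_{t_{xy}}-\Pi_{t_{xy'}}\|_F^2\le C_0\gamma D.$$

Thus one of these projections, which we call $P_x$, satisfies $\operatorname{avg}_y\|P_x-\Pi_{t_{xy}}\|_F^2\le C_0\gamma D$.

Across a link, $\Pi_{t_{xy}}\Pi_{t_{yx}}=0$. Therefore

$$\|P_xP_y\|_F\le\|P_x-\Pi_{t_{xy}}\|_F+\|P_y-\Pi_{t_{yx}}\|_F.$$

The average of $\operatorname{tr}P_xP_y=\|P_xP_y\|_F^2$ over $x\ne y$ is then at most $4C_0\gamma D$. The $m\times m$ matrix $N^{-1}\sum_xP_x$ has trace $D$, so

$$\frac{D^2}m\le\Big\|\frac1N\sum_xP_x\Big\|_F^2\le\frac DN+4C_0\gamma D\le(1+4C_0)\gamma D.$$

Since $D\ge\Delta/5$, we obtain $m\ge a\Delta/\rho$ with $a=1/(10+40C_0)$.

**Part (b): the flow.** Take $\kappa_e=1-w^*_e/w_e$. The edge flow is

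$$c(t)=c^*+e^{-t}(c(0)-c^*). \tag{7}$$

Assigning two orthogonal unit vectors to the two sides of $G$ gives the pattern $0$, whose margin is at least $1/2$. All nearby features have margin greater than $\rho$. By concavity, (7) then has margin at least $\rho$ forever.

If Attri-DRF had a global solution, compactness of $\mathcal M$ would give a realization of $c^*$ in width $m$. This is impossible for $m<a\Delta/\rho$. ∎

## B.4 Proof of Corollary 4

For (a), let $H$ minimize $\frac12|\Phi(H)-c^*|^2$, and suppose $\omega=c^*-\Phi(H)\ne0$. The first-order condition makes $\omega$ a stress. The second-order condition reads $|J\xi|^2-q_\omega(\xi)\ge0$, so $\omega$ locks $H$. Since $\langle\omega,c^*\rangle>\langle\omega,\Phi(H)\rangle$, Lemma 1 gives $\operatorname{mar}(c^*)<\rho$, a contradiction.

Part (b) follows from (7), concavity of the margin, and Theorem 3(a). ∎

## B.5 Proof of Theorem 5

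Constants $C$ depend only on $\Delta$ and $\epsilon$, and may change between lines. Note that $n/2\le|E|\le\Delta n/2$. Put $\ell^*=1+\kappa^*/2$, and define

$$L(c)=\sum_i\log W_i-\sum_e\ell_e^*\log w_e,\qquad U=L\circ\Phi,\qquad\tau=\frac\sigma{m-1}.$$

Then $\omega_e:=\partial L/\partial c_e=(\ell_e-\ell_e^*)/w_e$, and (5) is the diffusion with generator $\tau\operatorname{div}\nabla-\nabla U\cdot\nabla$. On $[-1,1]^E$ we have $|L|\le Cn$, $\|\omega\|_\infty\le C$ and $\|\nabla^2L\|\le C$. By (4), also $\|\operatorname{Hess}U\|\le C$.

Write $p_{ij}=w_{ij}/W_i$, and use primes for a second pattern. Grouping terms by node and using $\sum_jp_{ij}=\sum_jp'_{ij}=1$ gives

$$\sum_e(\ell_e-\ell'_e)\Big(1-\frac{w'_e}{w_e}\Big)=\sum_i\frac{W'_i}{W_i}\sum_{j\sim i}\frac{(p_{ij}-p'_{ij})^2}{p_{ij}}\ge\frac1C\sum_e(\ell_e-\ell'_e)^2. \tag{8}$$

**Part (a).** Let $\varrho_t$ be the density of $H(t)$, and put $v=\nabla U+\tau\nabla\log\varrho_t$. The Fokker–Planck equation gives

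$$\frac d{dt}\mathbb E\,[U+\tau\log\varrho_t]=-\mathbb E|v|^2.$$

Relative entropy is nonnegative, and $\tau\,\mathbb E\log\varrho_0\le2n$. Hence

$$\int_0^T\mathbb E|v|^2\,dt\le Cn. \tag{9}$$

Let the Gram matrix $Y$ attain $\operatorname{opt}(B)$. Independently of the diffusion, take centered jointly Gaussian vectors $\Gamma_i\in\mathbb R^m$ with $\mathbb E\,\Gamma_i\Gamma_j^\top=Y_{ij}I/(m-1)$. Define a vector field on $\mathcal M$ by

$$\xi_i=\Gamma_i-\langle\Gamma_i,h_i\rangle h_i,\qquad\text{so that}\qquad\operatorname{div}\xi=-(m-1)\sum_i\langle\Gamma_i,h_i\rangle.$$

Write $\partial_\xi$ for differentiation along $\xi$, and put

$$S=\langle v,\xi\rangle+\tau\operatorname{div}\xi=\sum_i\langle\Gamma_i,v_i-\sigma h_i\rangle.$$

For fixed $\Gamma$, integration by parts and completing the square give

$$\mathbb E\,\partial_\xi^2U=\frac1\tau\,\mathbb E\big[\partial_\xi U\,(\partial_\xi U-S)\big]\ge-\frac{\mathbb E S^2}{4\tau}. \tag{10}$$

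We average both sides over $\Gamma$. Since $v_i\perp h_i$,

$$\mathbb E_\Gamma S^2\le\frac B{m-1}\left(|v|^2+\sigma^2n\right).$$

For the left side, $\partial_\xi^2h_i=-|\xi_i|^2h_i-\langle\Gamma_i,h_i\rangle\xi_i$ has mean $-h_i$. Consequently,

$$\mathbb E_\Gamma\,\partial_\xi^2c_{ij}=2Y_{ij}\frac{m-2+c_{ij}^2}{m-1}-2c_{ij},\qquad\mathbb E_\Gamma(\partial_\xi c_{ij})^2\le\frac4{m-1}.$$

The chain rule gives $\mathbb E_\Gamma\,\partial_\xi^2U\le2\sum_e\omega_e(Y_e-c_e)+Cn/m$. So (10) implies

$$\mathbb E\sum_e\omega_e(c_e-Y_e)\le\frac B{8\sigma}\left(\mathbb E|v|^2+\sigma^2n\right)+\frac{Cn}m.$$

By (9) and $\sigma=T^{-1/2}$, the time average of the right side is at most $Cn(B/\sqrt T+1/m)$.

Now let primes refer to the pattern of $Y$. By (8),

$$\sum_e\omega_e(c_e-Y_e)=\sum_e(\ell_e-\ell^*_e)\Big(1-\frac{w'_e}{w_e}\Big)\ge\frac1C\sum_e(\ell_e-\ell'_e)^2-Cn\operatorname{opt}(B).$$

Cauchy–Schwarz, the triangle inequality and $\operatorname{opt}(B)\le4$ prove (a).

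**Part (b).** The uniform measure on $\mathcal M$ has Poincaré constant $1/(m-1)$, and $\operatorname{Ric}\ge0$. By Lemma B.3 and the law of total variance, every 1-Lipschitz $f$ satisfies

$$\operatorname{Var}f(H(t))\le2e^{Ct}/m. \tag{11}$$

Apply this to each coordinate of $\sum_iu_ih_i$, for a unit vector $u\in\mathbb R^n$. These coordinates have mean zero, by the symmetry $H\mapsto-H$. Summing over them shows that the Gram matrix $\bar Y=\mathbb E\,H(t)H(t)^\top$ satisfies

$$\|\bar Y\|\le2e^{Ct}. \tag{12}$$

Applying (11) to each cosine gives $\mathbb E|c_e(t)-\bar Y_e|\le Ce^{Ct}/\sqrt m$. The error is $(C/|E|)$-Lipschitz in the $\ell_1$ norm, and the pattern of $\bar Y$ has error at least $\operatorname{opt}(2e^{Ct})$. This proves (b).

**Part (c).** Join corresponding nodes of two copies of a graph from Lemma B.2. The result is 4-regular and satisfies the same inequality with a larger constant. Let $s_i=\pm1$ indicate the copy, and let $\kappa^*$ be the curvature of the realizable pattern $c^*_{ij}=s_is_j$.

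Taking $c'=c^*$ in (8) gives $\sum_i|p_i-p_i^*|^2\le Cn\operatorname{err}(c)$, where $p_i=(p_{ij})_{j\sim i}$.

At node $i$, let $e$ be an edge inside its copy and $e'$ the edge to the other copy. Then

$$\frac{w_{e'}}{w_e}\le\frac{\epsilon}{2+\epsilon}+C|p_i-p_i^*|.$$

All weights lie in $[\epsilon,2+\epsilon]$, so both $|c_e-c_e^*|$ and $|c_{e'}-c^*_{e'}|$ are at most $C|p_i-p_i^*|$. Since $|s_ih_i-s_jh_j|^2=2|c_{ij}-c_{ij}^*|$, expansion and Cauchy–Schwarz give

$$1-\Big|\frac1n\sum_is_ih_i\Big|^2\le C\sqrt{\operatorname{err}(c)}.$$

By (12), the left side has expectation at least $1-2e^{Ct}/n$. This is at least $1/2$ for $t\le C^{-1}\log(n/4)$. Jensen's inequality completes the proof. ∎
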